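\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\vertk}{\stackrel{{\cal D}}{\longrightarrow}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\op}{o_{\mathbb P}}
\newcommand{\dd}{\,{\rm d}}

\title{A limit law for the trimmed largest interpoint distance,\\ with a transition in dimension three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $T_n$ be the smallest diameter of a subset that contains a fixed fraction $p\in(0,1)$ of $n$ independent random points in $\R^d$. We find the limit law of $T_n$ for centrally symmetric distributions that satisfy a smoothness condition and a stability condition. These include all nondegenerate normal distributions. They also include the uniform distribution in an ellipsoid, provided that the central ball of probability $p$ is not contained in the ellipsoid and its radius is not a semi-axis. The fluctuations of $T_n$ are normal and of order $n^{-1/2}$. For $d\ge3$, however, $T_n$ falls short of its population value by $(c+o(1))n^{-2/(d+1)}$. We identify $c$ as an explicit ratio of surface integrals times a universal constant, the least cost of a stationary matching of two Poisson processes. Thus the limit law is centred for $d=2$ and has a negative mean for $d=3$, while for $d\ge4$ the bias dominates the fluctuations.
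\end{abstract}

\section{Introduction and statement of the main result}

Let $X_1,X_2,\ldots$ be independent random points in $\R^d$, $d\ge2$, with distribution $\mu$. Their largest interpoint distance $M_n=\max_{i,j\le n}\|X_i-X_j\|$ can be ruined by a single outlier. Its robust counterpart is the \emph{trimmed largest interpoint distance}
\[
T_n=\min_{I\subset\{1,\ldots,n\},\ |I|=j_n}\ \max_{i,j\in I}\|X_i-X_j\|,\qquad j_n=\lceil pn\rceil,
\]
where $p\in(0,1)$ is fixed. On the line, $T_n$ is the length of the shorth, whose limit law is due to Gr\"ubel \cite{gr}. In higher dimensions the optimal subset has been studied in computational geometry \cite{aiks} and is used in robust distributed learning \cite{egr}.

Limit laws for $M_n$ were obtained by Matthews and Rukhin \cite{mr} for normal samples, by Mayer and Molchanov \cite{mm} for the ball, and by Schrempp \cite{sc} for smooth bodies with a unique diameter. Henze \cite{he} treated the rotational ellipsoid in $\R^3$, and Henze and Jammalamadaka \cite{hj} extended his result to higher dimensions. In \cite{he,hj} one shows that nearly antipodal pairs whose distance exceeds a threshold are rare, and then applies Poisson approximation. After trimming, such pairs are abundant. They form a large graph, and one has to delete as few vertices as possible so as to destroy all its edges.

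Much less is known about this problem. The event $T_n\le r$ says that the geometric graph with connection radius $r$ has a clique of size $j_n$, and laws of large numbers for clique numbers are given in \cite{pe,mcm}. The theory of generalized quantiles \cite{em} yields limit laws when one optimizes over a Donsker class of sets. Convex sets form such a class for $d=2$ \cite{bo}, but not for $d\ge3$ \cite{du}. We know of no earlier limit law for $T_n$ with $d\ge3$, and we shall see that the answer suggested by the planar case is then false.

Write $B$ for the closed unit ball and $S$ for its boundary. We assume that $\mu$ has a density $\varphi=g\1_E$. Here $g$ is even, positive and of class $C^2$ on $\R^d$, and $E$ is either $\R^d$ or an origin-symmetric convex body with $C^2$ boundary. Define $\varrho$ by $\mu(\varrho B)=p$. We impose two conditions.

\begin{itemize}
\item[(A1)] The surfaces $\partial E$ and $\varrho S$ intersect transversally, if at all.
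\item[(A2)] There is a constant $C>0$ such that
\[
\Big(\int_A\theta\dd\mu\Big)^2\le C\big(p-\mu(A)\big)
\]
for every compact convex set $A$ of diameter at most $2\varrho$ and every odd function $\theta:\R^d\to[-1,1]$ with Lipschitz constant at most $1$.
\end{itemize}

Condition (A2) says that the central ball is the most probable set of its diameter, in a stable way. It is satisfied in the standard examples.

\begin{proposition}\label{examples}
Condition {\rm (A2)} holds in each of the following cases:
\begin{itemize}
\item[\rm (a)] the Hessian of $-\log g$ is everywhere positive definite;
\item[\rm (b)] $g$ is constant, $E$ is a strictly convex body, and $\varrho B\not\subset E$.
\end{itemize}
\end{proposition}

For an ellipsoid, (A1) means that $\varrho$ is not a semi-axis.

The main result involves a constant that depends only on the dimension. Let $\xi$ and $\xi'$ be independent Poisson processes of unit intensity on $\R^d$. A point $x\in\xi$ may be matched with $x'\in\xi'$ if $x-x'$ belongs to the paraboloid
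\[
\cP=\{v=(\bar v,v_d)\in\R^{d-1}\times\R:\ v_d>\|\bar v\|^2/4\}.
\]
Take a maximum matching of the points in the box $[0,L]^{d-1}\times[0,H]$, and let $L^{d-1}c(L,H)$ be the expected number of points of $\xi$ in the box that remain unmatched. Finally, let $R_n$ be the $j_n$-th smallest of $\|X_1\|,\ldots,\|X_n\|$, and define the surface integrals
\[
q=\int_{\varrho S}\varphi,\qquad J=\int_{\varrho S}(\varphi/\varrho)^{(d-1)/(d+1)} .
\]

\begin{theorem}\label{main}
Assume {\rm (A1)} and {\rm (A2)}. There are constants $b_n$ such that $T_n=2R_n-b_n+\op(n^{-1/2})$, and hence
\[
\sqrt n\,(T_n-2\varrho+b_n)\vertk{\rm N}\big(0,\,4p(1-p)/q^2\big).
\]
If $d=2$, one may take $b_n=0$. If $d\ge3$, the limit
\[
\gamma_d=\lim_{H\to\infty}\lim_{L\to\infty}c(L,H)
\]
exists in $(0,\infty)$, and
\[
b_n\sim\gamma_d\,\frac Jq\,n^{-2/(d+1)}.
\]
In particular,
\begin{align*}
\sqrt n\,(T_n-2\varrho)&\vertk{\rm N}\big(-\gamma_3J/q,\ 4p(1-p)/q^2\big)&&\text{if }d=3,\\
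n^{2/(d+1)}(2\varrho-T_n)&\longrightarrow\gamma_dJ/q\quad\text{in probability}&&\text{if }d\ge4.
\end{align*}
\end{theorem}

The ellipsoid of \cite{he} lies in the critical dimension. For it, the theorem reads as follows.

\begin{corollary}\label{cor}
Let $\mu$ be uniform on $\{x\in\R^3:x_1^2+x_2^2+x_3^2/a^2\le1\}$, where $0<a<1$. Let $a^2<p<1$, and define $\varrho\in(a,1)$ by $(1-\varrho^2)^{3/2}=(1-p)\sqrt{1-a^2}$. Then
\[
\sqrt n\,(T_n-2\varrho)\vertk{\rm N}\left(-\gamma_3\sqrt{\frac{4\pi a}{3\varrho}},\ \frac{4p(1-p)(1-a^2)}{9\varrho^2(1-\varrho^2)}\right).
\]
\end{corollary}

The bias arises because a set of given diameter can gain sample points by bulging out on one side and retreating on the opposite side. To bound this gain sharply, we construct a stationary matching of $\xi$ and $\xi'$ and transplant it to antipodal patches of the sphere. A set of the prescribed diameter contains at most one point of each matched pair. The proof also shows that $\gamma_d$ is the least cost of such a matching.

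The use of bipartite matchings to find geometric cliques goes back to Clark, Colbourn and Johnson \cite{ccj}. The connection between matchings and discrepancy is that of Leighton and Shor \cite{ls}. For stationary matchings and transports of Poisson processes, see \cite{hpps,hs}.

Section~\ref{secproof} contains the proofs, and Section~\ref{secremarks} collects remarks and open problems.

\section{Proof of the main result}\label{secproof}

After rescaling, we may assume $\varrho=1$. Put
\[
k=d-1,\qquad\alpha=\frac{d-1}{d+1},\qquad\ell=n^{-1/(d+1)},\qquad N=n\ell^2=\ell^{-k}=n^\alpha .
\]
A \emph{clique} is a finite set of diameter at most $2$. For a finite set $\cX$, let $\omega(\cX)$ be the size of its largest clique, and put
\[
Y(\cX)=\omega(\cX)-|\cX\cap B|\ge0.
\]
Let $\eta$ be a Poisson process with intensity measure $n\mu$, and put $\nu=\eta-n\mu$. Most of the work goes into showing that $Y(\eta)/N\to\gamma_dJ/2$ for $d\ge3$. The letter $C$ denotes constants that do not depend on $n$, and $\triangle$ denotes the symmetric difference.

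\subsection{Coordinates}\label{seccoord}

We write points as $(1+s)u$ with $u\in S$. The squared distance between $(1+s)u$ and $-(1+s')u'$ equals
\begin{equation}\label{dist}
(2+s+s')^2-(1+s)(1+s')\|u-u'\|^2 .
\end{equation}
For a function $f$ on $S$, let $[f]=\{(1+s)u:-1\le s\le f(u)\}$. Define $e$ by $E=[e]$, with $e=\infty$ if $E=\R^d$, and put $U=\{e>0\}$. The set $U$ is symmetric and nonempty, and by (A1) the gradient of $e$ does not vanish on $\{e=0\}=\partial U$. Note that $q=\int_Ug$ and $J=\int_Ug^\alpha$. Weights defined on $S$ are regarded as functions of the direction $u$.

Let $\cA$ be the family of compact convex subsets of $E$ of diameter at most $2$. Put $A_0=B\cap E$ and $D(A)=p-\mu(A)$. By (A2) we have $D\ge0$ on $\cA$. If $D(A)=0$, then (A2) shows that $A=-A$, and hence $A=A_0$.

All sets of diameter at most $3$ and probability at least $p/2$ lie in a fixed ball $B^*$. Blaschke's selection theorem therefore gives, for compact convex sets $A\subset E$,
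\begin{equation}\label{qual}
\operatorname{diam}A\le2+o(1),\quad\mu(A)\ge p-o(1)\quad\Longrightarrow\quad A\to A_0
\end{equation}
in the Hausdorff metric. The radial functions then converge uniformly as well. The law of large numbers holds uniformly over convex sets \cite{rr}. Hence the convex hulls of the largest cliques of $\eta$ converge to $A_0$ in probability.

From here until the end of Subsection~\ref{secsurface} we assume $d\ge3$.

\subsection{Local geometry}

For $A=[f]\in\cA$ close to $A_0$, put
\[
\Delta(u)=2\min(e(u),0)-f(u)-f(-u).
\]
Since $f\le e$ and $f(u)+f(-u)\le0$, we have $\Delta\ge0$. The first lemma shows that $\Delta$ controls the slope of the boundary of $A$.

\begin{lemma}[Envelope]\label{envelope}
There is $\delta_0>0$ such that for each $A=[f]\in\cA$ with $D(A)\le\delta_0$ there is an odd Lipschitz function $F$ on $S$ satisfying
\begin{gather}
f(u)\le F(u)\le-f(-u),\qquad\|\nabla F\|^2\le16\big(\Delta+2\max(-e,0)\big)\quad\text{a.e.},\label{env}\\
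\int_S\Delta+\|F\|_{H^1(U)}^2\le C\,D(A).\label{coerc}
\end{gather}
\end{lemma}

\begin{proof}
For small $\delta_0$ we have $|f|\le1$, and \eqref{dist} gives $f(u)+f(-u')\le\|u-u'\|^2$. Consider the Moreau envelope
\[
F_1(u)=\min_{u'\in S}\big\{2\|u-u'\|^2-f(-u')\big\}.
\]
It satisfies $f(u)\le F_1(u)\le-f(-u)$. A minimizer $u'$ obeys $\|u-u'\|^2\le F_1(u)-f(u)$, and $\|\nabla F_1(u)\|\le4\|u-u'\|$ wherever the gradient exists. So the odd part $F$ of $F_1$ satisfies \eqref{env}.

Put $f_0=\min(e,0)$ and $\psi=f-f_0$. Then
\begin{equation}\label{psi}
|\psi-F\1_U|\le\Delta\quad\text{on }S,
\end{equation}
because $\psi\le0$ outside $U$. Integration along rays gives $-D(A)=\int_Sh\psi+O(\int_S\psi^2)$, where $h(u)=g((1+f_0)u)(1+f_0)^k$ is even and bounded away from zero. By \eqref{qual}, $\sup\Delta$ is small. Thus \eqref{psi} yields
\begin{equation}\label{pre}
\int_S\Delta\le C\big(D(A)+\|F\|_{L^2(U)}^2\big).
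\end{equation}
Let $\theta$ be a smooth odd function on $S$, extended to a smooth odd function of compact support on $\R^d$. The same expansion of $\int_A\theta\dd\mu$, together with (A2) and \eqref{pre}, gives
\begin{equation}\label{weak}
\Big|\int_U\theta gF\Big|\le C_\theta\big(D(A)^{1/2}+\|F\|_{L^2(U)}^2\big).
\end{equation}

By \eqref{env} and \eqref{pre}, it remains to show that $\|F\|_{L^2(U)}^2\le CD(A)$ for some $C$ and $\delta_0$. Otherwise there is a sequence of sets with $D(A)\to0$ and $D(A)/\|F\|_{L^2(U)}^2\to0$. Along it, $\|F\|_{L^2(U)}\to0$, and $F/\|F\|_{L^2(U)}$ is bounded in $H^1(U)$. By Rellich's theorem, a subsequence converges in $L^2(U)$ to an odd function of norm one. By \eqref{weak}, this function is orthogonal to $g\theta$ for all smooth odd $\theta$, which is impossible.
\end{proof}

Let $M\ge1$ be a constant, to be fixed in Lemma~\ref{local}, and put
\[
\cA_n=\{A\in\cA:D(A)\le M\ell^2\}.
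\]
For $A\in\cA_n$, extend the restriction of $F/\ell$ to $U$ to an odd function $G$ on $S$ with $\|G\|_{H^1(S)}\le C_0$, where $C_0$ depends on $M$ but not on $A$ or $n$. By \eqref{qual}, there is a sequence $w_n\to0$ with $w_n\ge\sqrt\ell$ such that $|f-\min(e,0)|\le w_n$ for all $A\in\cA_n$.

For $t>0$, let $A^t$ be the set that agrees with $A$ in the directions where $e>-t$, and with $E$ in the other directions. Call $\chi$ a \emph{cutoff} if it is a smooth even function $S\to[0,1]$ with compact support in $U$.

\begin{lemma}[Comparison]\label{comparison}
Fix $t>0$, a cutoff $\chi$, and a smooth odd function $\Phi$ on $S$ with $\|\Phi\|_{H^1}\le C_0+1$. Uniformly in $A\in\cA_n$,
\[
\frac{\mu(A^t)-p}{\ell^2}\le-\frac1{2\ell^2}\int_S\chi g\Delta+\frac12\int_Ug\|\nabla\Phi\|^2+C\|G-\Phi\|_{2}^{1/2}+o(1),
\]
where $C$ does not depend on $t$, $\chi$ or $\Phi$.
\end{lemma}

\begin{proof}
For large $n$, the function $1+\ell\Phi$ is the support function of a body of constant width $2$. Its boundary points are $(1+\ell\Phi(u))u+\ell\nabla\Phi(u)$, so its radial function is $1+\ell\Phi-\ell^2\|\nabla\Phi\|^2/2+O(\ell^3)$. By (A2), this body has probability at most $p$. Hence
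\[
\mu([\ell\Phi])\le p+\frac{\ell^2}2\int_Ug\|\nabla\Phi\|^2+o(\ell^2).
\]

We compare $A^t$ with $[\ell\Phi]$ ray by ray. Over $U$, replacing $f$ by $F$ increases the probability by at least
\[
(1-o(1))\int_S\chi g(F-f)=\frac12\int_S\chi g\Delta+o(\ell^2).
\]
For $u\in U$ and small $|s|$ we have $\varphi((1+s)u)(1+s)^k=g(u)+O(|s|+\1\{s>e(u)\})$. Moreover, $\int_Ug(F-\ell\Phi)=0$ by oddness. Outside $U$, only directions with $\ell\Phi<e$ can contribute, and in these directions $A^t$ agrees with $A\subset[F]$ for large $n$. Therefore
\[
\mu(A^t)-\mu([\ell\Phi])\le-\frac12\int_S\chi g\Delta+C\ell^2\|G-\Phi\|_2+C\int_V|F-\ell\Phi|+o(\ell^2),
\]
where $V=\{-\ell|\Phi|\le e\le|F|+\ell|\Phi|\}$.

If $\partial U$ is empty, then so is $V$ for large $n$. Otherwise $V$ lies in a fixed collar of $\partial U$, with coordinates $(x,\tau)\in\partial U\times(-\tau_0,\tau_0)$, where $\tau=e$. Put
\[
Z(x)=\sup_{\tau>0}|G|+\sup_\tau|\Phi|,\qquad W(x)=\sup_{\tau\ge-\ell\|\Phi\|_\infty}|F/\ell-\Phi|.
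\]
The integral over $V$ is at most $C\ell^2\int_{\partial U}WZ$. The one-dimensional inequality $\|h\|_\infty^2\le C\|h\|_2\|h\|_{H^1}$ gives $\|Z\|_2\le C$. It also bounds the $L^2$ norm of $\sup_{\tau\ge0}|F/\ell-\Phi|$ by $C\|G-\Phi\|_2^{1/2}$.

On the strip $-\ell\|\Phi\|_\infty\le\tau\le0$, the integral of $\|\nabla F\|^2$ is $O(\ell^2)$, by \eqref{env} and \eqref{coerc}. By the Cauchy--Schwarz inequality, the oscillation of $F/\ell-\Phi$ across this strip has $L^2(\partial U)$ norm $O(\sqrt\ell)$. Hence $\|W\|_2\le C\|G-\Phi\|_2^{1/2}+o(1)$, and the lemma follows.
\end{proof}

\subsection{Localization}

A \emph{bracket} consists of all sets between two sets $A_-\subset A_+$, and its measure is that of $A_+\setminus A_-$. We use two classical entropy bounds, both for $0<\varepsilon\le1$.
\begin{itemize}
\item The convex subsets of a cube of side $t$ can be covered by $\exp(C\varepsilon^{-k/2})$ brackets of volume at most $\varepsilon t^d$ (Bronshtein \cite{br}; see also \cite{du}).
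\item The unit ball of $H^1(U)$ has an $\varepsilon$-net in $L^1(U)$ with at most $\exp(C\varepsilon^{-k})$ elements (Birman and Solomjak \cite{bs}).
\end{itemize}

Let $\zeta$ be a Poisson process on $B^*$ whose intensity measure $\Lambda$ has density at most $Cn$. Let $(V,V')$ range over a deterministic family of at most $n$ pairs of Borel sets. The first bound with $\varepsilon=\ell^2$, Chernoff's inequality and a union bound show that, with probability tending to one,
\begin{equation}\label{count}
\zeta\big((A\triangle V)\cap V'\big)\le C\big\{\Lambda\big((A\triangle V)\cap V'\big)+N\big\}
\end{equation}
for all these pairs and all convex sets $A\subset B^*$.

\begin{lemma}[Fluctuations]\label{chain}
Suppose that $\Lambda\le Cn\mu$, let $\vartheta:\R^d\to[0,1]$ be measurable, and put
\[
Z(\rho)=\sup\big\{\big|(\zeta-\Lambda)\big(\vartheta(\1_A-\1_B)\big)\big|:A\in\cA,\ D(A)\le\rho^2\big\}.
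\]
\begin{itemize}
\item[\rm (a)] For each $\rho\in[\ell,\sqrt{\delta_0}]$, we have $Z(\rho)\le CN\rho/\ell$ with probability $1-O(1/n)$, uniformly in $\rho$.
\item[\rm (b)] Let $\tau>0$ be fixed and sufficiently small. Suppose that, for large $n$, the convex subsets of $B^*$ can be covered by $\exp(\tau N)$ brackets of $\Lambda$-measure at most $\tau N$. Then $Z(\sqrt M\ell)\le C_M\tau^{1/4}N$ with probability tending to one.
\end{itemize}
\end{lemma}

\begin{proof}
Suppose that $\exp(\cH)$ brackets of $\Lambda$-measure at most $\cH$ suffice, and let $1\le m\le1/\rho$. Let $A_F$ agree with $[F]$ over $U$ and with $B$ elsewhere. By \eqref{coerc} and \eqref{psi},
\[
\mu(A\triangle A_F)\le C\rho^2\le C\rho/m,\qquad\mu(A_F\triangle A_{F'})\le C\|F-F'\|_{L^1(U)}.
\]
For each $i\ge0$ with $2^i\le m$, choose an $L^1(U)$-net of mesh $\rho2^{-i}$ within the class of the functions $F$, with at most $\exp(C2^{ik})$ elements. Pass from $B$ to $A$ through the sets $A_{F'}$ given by the nearest net points $F'$. In the last step, bound $A$ from both sides by its bracket.

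The links at level $i$ have variance at most $Cn\rho2^{-i}$. The last links have variance at most $C(n\rho/m+\cH)$, and there are at most $\exp(C(m^k+\cH))$ of them. Apply Bernstein's inequality to each link, with deviation parameter equal to $\log^2n$ plus the logarithm of the number of links at its level. Since $k\ge2$, summation gives, with probability $1-O(1/n)$,
\[
Z(\rho)\le C\big\{(n\rho m^{k-1})^{1/2}+(n\rho\cH/m)^{1/2}+m^k+\cH+(n\rho)^{1/2}\log n\big\}.
\]
For (a), take $\cH=CN$ and $m=1/\rho$. For (b), take $\cH=\tau N$ and $m=\tau^{1/k}/\ell$.
\end{proof}

\begin{lemma}[Localization]\label{local}
There is $M$ such that, with probability tending to one, the convex hull of every largest clique of $\eta$ belongs to $\cA_n$, and $Y(\eta)\le CN$.
\end{lemma}

\begin{proof}
With probability tending to one, every such hull $A$ has $D(A)\le\delta_0/4$. Apply Lemma~\ref{chain}(a) with $\vartheta=1$ to the $O(\log n)$ values $\rho=2^i\ell$. If $\rho^2/4<D(A)\le\rho^2$, then
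\[
0\le\eta(A)-\eta(B)\le N(C2^i-4^{i-1}),
\]
so $i$ is bounded. Both assertions follow.
\end{proof}

\subsection{A stationary matching}

Write $x=(y,\sigma)$ and $x'=(y',\sigma')$ for points of $\xi$ and $\xi'$, where $\sigma,\sigma'\in\R$ are the heights. A \emph{stationary matching} is a measurable function $\pi(x,x')=\pi(x,x';\xi,\xi')\ge0$ with three properties:
\begin{itemize}
\item it is invariant under simultaneous translation of all its arguments;
\item it vanishes unless $x-x'\in\cP$;
\item almost surely, all the sums $\sum_x\pi(x,x')$ and $\sum_{x'}\pi(x,x')$ are at most $1$.
\end{itemize}
Fractional values are allowed. The displacement measure of $\pi$ is
\[
\Pi(\cdot)=\E\sum_{x'\in[0,1]^d}\sum_x\pi(x,x')\1\{x-x'\in\cdot\}.
\]
By stationarity, one may restrict $x$ instead of $x'$ to the unit cube. Thus $\Pi$ has total mass one if and only if all the sums equal $1$ almost surely. In that case we call $\pi$ \emph{perfect}. The \emph{cost} of $\pi$ is $\int v_d\dd\Pi$, and $\pi$ is \emph{centred} if $\int\bar v\dd\Pi=0$. Finite cost implies $\int\|\bar v\|^2\dd\Pi<\infty$.

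The number of unmatched points in a box is subadditive under subdivision of its base. Hence $c(H)=\lim_{L\to\infty}c(L,H)$ exists. Put $\gamma_*=\liminf_{H\to\infty}c(H)$ and $\gamma^*=\limsup_{H\to\infty}c(H)$.

\begin{lemma}\label{matching}
If $\gamma_*<\infty$, there is a centred perfect stationary matching of cost at most $\gamma_*$.
\end{lemma}

\begin{proof}
Tile $\R^d$ by a uniformly shifted grid of translates of $[0,L]^k\times[0,H]$. In each box, choose a maximum matching uniformly at random. Let $\pi_{L,H}(x,x')$ be the conditional probability, given $\xi$ and $\xi'$, that $x$ and $x'$ are matched. Its displacement measure has mass $1-c(L,H)/H$ and is invariant under $\bar v\mapsto-\bar v$.

Within a box, the number of pairs that cross a given height equals the number of matched points of $\xi$ above that height minus the number of matched points of $\xi'$ above it. Its expectation is therefore at most the expected number of unmatched points of $\xi'$, which is $L^kc(L,H)$. Integrating over the height shows that the cost of $\pi_{L,H}$ is at most $c(L,H)$.

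Choose $L,H\to\infty$ so that $c(L,H)\to\gamma_*$. Regard $\pi_{L,H}$ as the function $\pi_{L,H}(v,0;\xi+\delta_v,\xi'+\delta_0)$ of $(v,\xi,\xi')$. By Mecke's formula, its expectation is the density of the displacement measure. These functions take values in $[0,1]$ and have integrals at most one, so they are bounded in $L^2({\rm d}v\otimes\mathbb P)$. By the Banach--Saks theorem, suitable averages of them converge in $L^2$ and almost everywhere.

By Fatou's lemma, the limit is a stationary matching of cost at most $\gamma_*$. The set $\{v\in\cP:v_d\le r\}$ is bounded, and the displacement mass outside it is $O(1/r)$ along the sequence. So the limit has mass one. It inherits the reflection symmetry and is therefore centred.
\end{proof}

\subsection{The surface term}\label{secsurface}

The next lemma is the main step. Its term involving $\Delta$ will cancel against the one in Lemma~\ref{comparison}.

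\begin{lemma}[Transplanting the matching]\label{transplant}
Suppose that there is a centred perfect stationary matching of cost $\gamma<\infty$. Fix a cutoff $\chi$ and a smooth odd function $\Phi$. Uniformly in $A\in\cA_n$,
\[
\nu\big(\chi(\1_A-\1_B)\big)\le\frac N2\int_S\chi\Big\{\gamma g^\alpha+g\Big(\frac\Delta{\ell^2}+\|\nabla\Phi\|^2-2\langle\nabla\Phi,\nabla G\rangle\Big)\Big\}+\op(N).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: reduction to a flat model.} Let $\eta^0$ be a Poisson process with intensity $ng(u)\dd u\dd s$ on $|s|\le1/2$. Over the support of $\chi$, the set $A\triangle B$ lies in the shell $|s|\le w_n$. There we may couple the processes so that $\eta-\eta^0=\zeta^+-\zeta^-$, where $\zeta^\pm$ are Poisson processes with densities $O(nw_n)$.

Using brackets whose volume is a large multiple of $\ell^2$, we see that $\zeta^\pm$ satisfy the hypothesis of Lemma~\ref{chain}(b) for every $\tau>0$. So $\nu$ may be replaced by the centred version of $\eta^0$, at the price of an error $\op(N)$. The centring term is $n\int\chi gf=-\frac n2\int\chi g\Delta$, which accounts for the term with $\Delta$.

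Fix a small $\varepsilon>0$. Write $\chi(u)=\sum_i(\chi_i(u)+\chi_i(-u))$, where each $\chi_i\ge0$ is smooth and supported in an open cap of radius $\varepsilon$ whose closure lies in $U$. Let $\Sigma$ be the integral of $(\chi_i(u)+\chi_i(-u))(\1_A-\1_B)$ with respect to $\eta^0$. It suffices to prove that
\begin{equation}\label{patch}
\Sigma\le N\int_S\chi_i\big\{\gamma g^\alpha+g\|\nabla\Phi\|^2-2g\langle\nabla\Phi,\nabla G\rangle+C\varepsilon(1+\|\nabla G\|)\big\}+\op(N),
\end{equation}
with $C$ independent of $i$ and $\varepsilon$. Indeed, the expression in braces is even, so we can sum over $i$ and then let $\varepsilon\to0$.

Let $Q$ be the cap of $\chi_i$, and let $g_0$ be the value of $g$ at its centre. Choose a $C^2$ chart $\Psi:Q\to\R^k$ that carries $g(u)\dd u$ to Lebesgue measure and multiplies lengths by $(1+O(\varepsilon))g_0^{1/k}$. It is obtained from scaled normal coordinates by integrating the density along the first coordinate. We mark functions expressed in this chart by a tilde. For $u,u'\in Q$ and $|s|,|s'|\le\varepsilon$, map
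\[
(1+s)u\mapsto x=(\Psi(u)/\ell,\ s/\ell^2),\qquad-(1+s')u'\mapsto x'=(\Psi(u')/\ell,\ -s'/\ell^2).
\]
The points of $\eta^0$ are mapped to two independent Poisson processes of unit intensity on a region $\Omega$ of volume $O(N/\ell^2)$. Extend them independently to processes $\xi,\xi'$ on $\R^d$. For a point in $\Omega$, let $\iota$ be the value of $\1_A-\1_B$ at its preimage, and put $\iota=0$ outside $\Omega$.

By \eqref{dist}, the preimages of $x,x'\in\Omega$ are at distance greater than $2$ whenever $v=x-x'$ satisfies
\begin{equation}\label{conflict}
v_d>a\|\bar v\|^2/4,\qquad\text{where }a=(1+C\varepsilon)g_0^{-2/k}.
\end{equation}

\emph{Step 2: tilting the matching.} Let $P$ be the gradient of $\tilde\Phi$ at the centre of the chart. Take a pair of processes carrying the given matching. Apply to both the volume-preserving maps $(y,\sigma)\mapsto(a^{-1/(d+1)}y,a^\alpha\sigma)$ and then $(y,\sigma)\mapsto(y,\sigma+\langle P,y\rangle)$. Finally, translate the first process by $(2P/a,\|P\|^2/a)$.

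The law of the pair is unchanged. We thus obtain a perfect translation-invariant matching $\pi$ of $\xi$ and $\xi'$ whose displacements satisfy \eqref{conflict} and have mean
\[
(\bar m,m_d)=\big(2P/a,\ \gamma a^\alpha+\|P\|^2/a\big).
\]
Since $\pi$ is perfect, $\Sigma=\Sigma_1+\Sigma_2$, where
\begin{align*}
\Sigma_1&=\sum_{x,x'}\pi(x,x')\,\tilde\chi_i(\ell y')\big(\iota(x)+\iota(x')\big),\\
\Sigma_2&=\sum_{x,x'}\pi(x,x')\big(\tilde\chi_i(\ell y)-\tilde\chi_i(\ell y')\big)\iota(x).
\end{align*}

\emph{Step 3: the sum $\Sigma_1$.} If both ends of a matched pair lie in $\Omega$, at most one of their preimages lies in $A$. At least one of them lies in $B$, unless $\sigma'<0<\sigma$. Hence
\[
\iota(x)+\iota(x')\le\1\{\sigma'<0<\sigma\}.
\]
Any other pair that contributes to $\Sigma_1$ has $\ell y'$ in the support of $\tilde\chi_i$, one end in $\Omega$ at height at most $w_n/\ell^2$ in absolute value, and the other end outside $\Omega$. By \eqref{conflict}, it has $v_d>c/\ell^2$ for some fixed $c>0$. Since $v_d$ has finite mean, the expected total weight of these pairs is $O(N/\ell^2)\,o(\ell^2)=o(N)$.

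The pairs with $\sigma'<0<\sigma$, placed at $y'$ with weight $\pi(x,x')$, form a stationary random measure on $\R^k$ of intensity $m_d$. It is ergodic, being a translation-equivariant function of $(\xi,\xi')$. The mean ergodic theorem gives
\begin{equation}\label{s1}
\Sigma_1\le Nm_d\int\tilde\chi_i+\op(N).
\end{equation}

\emph{Step 4: the sum $\Sigma_2$.} Put $z(x)=\sum_{x'}\pi(x,x')(y-y')$. These stationary marks have mean $\bar m$ and finite second moment. Taylor's formula gives
\begin{equation}\label{taylor}
\Sigma_2=\ell\sum_x\iota(x)\langle\nabla\tilde\chi_i(\ell y),z(x)\rangle+\op(N).
\end{equation}
Indeed, the remainder is at most $C\ell^2\sum\pi(x,x')\|y-y'\|^2$, summed over $x\in\Omega$ with $|\sigma|\le w_n/\ell^2$, and this has expectation $O(w_nN)$. We claim that, uniformly in $A\in\cA_n$,
\begin{equation}\label{s2}
\Sigma_2=N\int\langle\bar m,\nabla\tilde\chi_i\rangle\tilde G+\op(N).
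\end{equation}

Choose $\lambda>2$ such that $H^1(S)$ embeds compactly in $L^\lambda(S)$. Given $\delta\in(0,1)$, take finitely many smooth functions $G'$ that form a $\delta$-net in $L^\lambda$ for the possible functions $G$. Their $L^\lambda$ norms are bounded independently of $\delta$. If $A$ is replaced by $[\ell G']$, the mean ergodic theorem in $\R^d$ shows that the main term of \eqref{taylor} equals $N\int\langle\bar m,\nabla\tilde\chi_i\rangle\tilde G'+\op(N)$.

To bound the effect of this replacement when $\|G-G'\|_\lambda\le\delta$, split $\Omega$ into the layers
\[
t-1\le\ell|\sigma|<2t-1,\qquad t=1,2,4,\ldots .
\]
Only layers with $t\le2w_n/\ell$ are needed. On $Q$ we have $|f-\ell G|\le\Delta$. By H\"older's and Markov's inequalities, the part of $A\triangle[\ell G']$ over $Q$ in layer $t$ has volume at most
\[
C\int_S\Delta+C\ell\int_S|G-G'|\,\1\{\max(|G|,|G'|)\ge t-1\}\le C(\ell^2+\delta\ell t^{1-\lambda}).
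\]
By \eqref{count}, with probability tending to one it contains at most $CN(1+\delta t^{1-\lambda}/\ell)$ points, simultaneously for all $A$, $G'$ and $t$.

Let $Z_t$ be the sum of $\|z(x)\|^2$ over all points of $\xi$ in layer $t$. It does not depend on $A$, and $\E Z_t\le CtN/\ell$. By the Cauchy--Schwarz inequality, the error of the replacement is at most
\[
C\ell\sum_t\big\{N(1+\delta t^{1-\lambda}/\ell)Z_t\big\}^{1/2}.
\]
This has expectation at most
\[
CN\sum_t\big(\sqrt{t\ell}+\sqrt\delta\,t^{1-\lambda/2}\big)\le CN\big(\sqrt{w_n}+\sqrt\delta\big).
\]
Letting $\delta\to0$ proves \eqref{s2}.

Adding \eqref{s1} and \eqref{s2} and integrating by parts, we obtain
\[
\Sigma\le N\int\tilde\chi_i\Big\{\gamma a^\alpha+\frac{\|P\|^2-2\langle P,\nabla\tilde G\rangle}a\Big\}+\op(N).
\]
Lebesgue measure in the chart is $g(u)\dd u$, and $a^\alpha g=(1+O(\varepsilon))g^\alpha$. Gradients in the chart equal $g_0^{-1/k}$ times gradients on $S$, up to an isometry and a relative error $O(\varepsilon)$. This gives \eqref{patch}.
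\end{proof}

\begin{theorem}[Surface term]\label{surface}
Let $d\ge3$. Then $\gamma_*=\gamma^*=\gamma_d\in(0,\infty)$, and $\gamma_d$ is the least cost of a centred perfect stationary matching. Under {\rm (A1)} and {\rm (A2)}, we have $Y(\eta)/N\to\gamma_dJ/2$ in probability.
\end{theorem}

\begin{proof}
\emph{Lower bound.} Fix $L$ and $H$. Near $u\in U$, use $\ell_u=(ng(u))^{-1/(d+1)}$ as the tangential unit and $\ell_u^2$ as the radial unit. In these units, a \emph{cell} has as its base a cube of side $L+4\sqrt H$ in normal coordinates, and has heights $|s|\le H/2$. Its \emph{core} is the part above the concentric cube of side $L$. By working in small caps that exhaust $U$, we can place
\[
(1+o(1))\tfrac12NJ\,(L+4\sqrt H)^{-k}
\]
disjoint antipodal pairs of cells, all at a distance from $\partial U$ that is much larger than $\ell$.

Keep all points of $\eta\cap B$ outside the cells, and add a largest clique from each pair of cores. By \eqref{dist}, the result is a clique for large $n$. Indeed, a point of a core is within distance $2$ of every point below the opposite cell, and the margins separate it from the other retained points outside the opposite core.

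Consider the points in a pair of cores, and join those at distance greater than $2$. By \eqref{dist}, this graph converges in distribution, uniformly over the pairs, to the bipartite graph that defines $c(L,H)$. By K\"onig's theorem, a largest independent set of the limit graph has expected size $HL^k+c(L,H)L^k$. The two cells contain on average $H(L+4\sqrt H)^k+o(1)$ points of $\eta\cap B$. The gains from different pairs are independent and have bounded second moments. Hence
\[
\frac{Y(\eta)}N\ge\frac J2\cdot\frac{(H+c(L,H))L^k-H(L+4\sqrt H)^k}{(L+4\sqrt H)^k}-\op(1).
\]
Let $L\to\infty$ and then $H\to\infty$. By Lemma~\ref{local}, we obtain $\gamma^*<\infty$ and
\begin{equation}\label{lower}
Y(\eta)/N\ge\gamma^*J/2-\op(1).
\end{equation}

\emph{Upper bound.} Take a centred perfect stationary matching of cost $\gamma<\infty$, and let $A$ be the convex hull of a largest clique. By Lemma~\ref{local}, we may assume $A\in\cA_n$. Let $t>0$ be small, and let $\chi$ be a cutoff equal to $1$ on $\{e\ge t\}$. Then
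\begin{align*}
Y(\eta)&\le\eta(A^t)-\eta(B)\\
&=n(\mu(A^t)-p)+\nu\big(\chi(\1_A-\1_B)\big)+\nu\big((1-\chi)\1\{e>-t\}(\1_A-\1_B)\big).
\end{align*}

For large $n$, the last term involves only the region $\{|e|\le t,\ |s|\le2t\}$. This region is covered by $Ct^{1-k}$ cubes of side $t$. Apply Bronshtein's bound in each cube with $\varepsilon=\ell^2t^{-2d/(d+1)}$. It shows that the restriction of $\eta$ to this region satisfies the hypothesis of Lemma~\ref{chain}(b) with $\tau=Ct^{2/(d+1)}$.

Estimate the first two terms by Lemmas~\ref{comparison} and~\ref{transplant}. The terms with $\Delta$ cancel, and for each fixed smooth odd $\Phi$ with $\|\Phi\|_{H^1}\le C_0+1$ we get
\begin{equation}\label{upper}
\begin{split}
\frac{Y(\eta)}N\le\frac{\gamma J}2&+\int_S\chi g\langle\nabla\Phi,\nabla\Phi-\nabla G\rangle+\frac12\int_U(1-\chi)g\|\nabla\Phi\|^2\\
&+C\|G-\Phi\|_2^{1/2}+Ct^{1/(2d+2)}+\op(1).
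\end{split}
\end{equation}

The set $\mathcal B$ of odd functions with $H^1$ norm at most $C_0$ is compact in $L^2(S)$. Fix $\delta\in(0,1)$. For each $G_0\in\mathcal B$, choose a smooth odd $\Phi$ with $\|\Phi-G_0\|_{H^1}\le\delta$. Then choose $t$ and $\chi$ so that the second integral and the power of $t$ in \eqref{upper} are at most $\delta$. The first integral is at most $C\delta$ when $G=G_0$, and integration by parts shows that it depends continuously on $G\in L^2$.

So, whenever $G$ lies in a suitable neighbourhood of $G_0$ in $\mathcal B$, the right-hand side of \eqref{upper} is at most $\gamma J/2+C\sqrt\delta+\op(1)$, with $C$ independent of $G_0$ and $\delta$. Finitely many such neighbourhoods cover $\mathcal B$. Since $\delta$ is arbitrary,
\[
Y(\eta)/N\le\gamma J/2+\op(1).
\]

Together with \eqref{lower}, this shows that $\gamma\ge\gamma^*$ for every centred perfect stationary matching. By Lemma~\ref{matching}, there is one with $\gamma\le\gamma_*$. This proves all assertions except positivity.

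A point of $\xi$ at height $\sigma$ above the bottom of a box has its possible partners in a set of volume at most $2^d\kappa_k\sigma^{(d+1)/2}/(d+1)$, where $\kappa_k$ is the volume of the unit ball in $\R^k$. Counting the points that have no possible partner, we obtain
\begin{equation}\label{positive}
\gamma_d\ge\int_0^\infty\exp\Big\{-\frac{2^d\kappa_k}{d+1}\,\sigma^{(d+1)/2}\Big\}\dd\sigma>0.\qedhere
\end{equation}
\end{proof}

\subsection{Completion of the proof of Theorem~\ref{main}}

Now let $d\ge2$, and put $\cX_n=\{X_1,\ldots,X_n\}$. By \eqref{qual} and the uniform law of large numbers, there is a sequence $w_n'\to0$ with the following property. With probability tending to one, the largest cliques of $\eta$ and of all the sets $r^{-1}\cX_n$ with $|r-1|\le\ell$ lie in $(1+w_n')B$.

Let $\mathcal S_n=\{x:|\,\|x\|-1|\le w_n'\}$ and $Y^\circ(\cX)=Y(\cX\cap\mathcal S_n)$. A point of norm less than $1-w_n'$ is within distance $2$ of every point of $(1+w_n')B$. Hence $Y=Y^\circ$ for all these configurations, with probability tending to one.

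Adding a point changes $Y^\circ$ by at most one, and does not change it if the point lies outside $\mathcal S_n$. Put $\beta_n(r)=\E Y^\circ(r^{-1}\cX_n)$. The Efron--Stein inequality gives
\begin{equation}\label{var}
\operatorname{Var}Y^\circ(r^{-1}\cX_n)\le Cnw_n'=o(n),\qquad|r-1|\le\ell.
\end{equation}
By (A1), the densities of $X_1/r$ and $X_1/r'$ differ in $L^1(\mathcal S_n)$ by $o(1)|r-r'|$, uniformly for $r,r'\in[1-\ell,1+\ell]$. Coupling the points that fall in $\mathcal S_n$ therefore yields
\begin{equation}\label{lip}
|\beta_n(r)-\beta_n(r')|\le o(n)\,|r-r'|.
\end{equation}

Under the usual coupling of $\eta$ and $\cX_n$, we have $\E|Y^\circ(\eta)-Y^\circ(\cX_n)|\le\sqrt n\,\mu(\mathcal S_n)$. Thus $Y(\eta)=\beta_n(1)+\op(\sqrt n)$. If $d\ge3$, then $N\ge\sqrt n$, and Theorem~\ref{surface} gives
\begin{equation}\label{beta}
\beta_n(1)\sim\gamma_dJN/2 .
\end{equation}
If $d=2$, the convex subsets of $B^*$ form a Donsker class \cite{bo,du}. The hull $A$ of a largest clique satisfies $\mu(A)\le p$ and $\mu(A\triangle B)\to0$ in probability. Asymptotic equicontinuity then gives $Y(\cX_n)=\op(\sqrt n)$, and so $\beta_n(1)=o(\sqrt n)$.

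The function $r\mapsto\mu(rB)$ is continuously differentiable near $1$, with derivative $q>0$ at $1$. By \eqref{lip} and the estimates for $\beta_n(1)$, for large $n$ there is $r_n=1+o(\ell)$ such that
\[
n\mu(r_nB)+\beta_n(r_n)=j_n .
\]
Put $b_n=2(1-r_n)$. Then $(q+o(1))nb_n/2=\beta_n(1)+O(1)$. For $d\ge3$, the asserted asymptotics of $b_n$ follow from \eqref{beta}. For $d=2$, we get $b_n=o(n^{-1/2})$.

Let $W_n=(|\cX_n\cap B|-np)/\sqrt n$. Fix $t\in\R$, and put $r=r_n+t/\sqrt n$. Since $r\to1$, we have $|\cX_n\cap rB|=n\mu(rB)+\sqrt n\,W_n+\op(\sqrt n)$. By \eqref{var} and \eqref{lip},
\[
\omega(r^{-1}\cX_n)-j_n=\sqrt n\,\big(W_n+qt+\op(1)\big).
\]
The left-hand side is nonnegative if and only if $T_n\le2r$. As $t$ is arbitrary and $W_n$ is tight,
\[
\sqrt n\,(T_n/2-r_n)=-W_n/q+\op(1).
\]
The same argument applied to the counts in balls gives $\sqrt n\,(R_n-1)=-W_n/q+\op(1)$. Since $W_n\vertk{\rm N}(0,p(1-p))$, the theorem follows.\qed

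\subsection{Proofs of Proposition~\ref{examples} and Corollary~\ref{cor}}

In verifying (A2), we may assume that $\varrho=1$, $A\subset E$ and $\mu(A)\ge p/2$. Then $A\subset B^*$ and $(A-A)/2\subset A_0$.

In case (a) we use an argument of Maurey \cite{ma}. There is $c>0$ such that, for $x,y\in B^*$ and $t\in\R$,
\[
g\Big(\frac{x+y}2\Big)^2\ge g(x)g(y)\exp(c\|x-y\|^2)\ge g(x)g(y)\exp\Big(t\theta(x)-t\theta(y)-\frac{t^2}{4c}\Big).
\]
Apply the Pr\'ekopa--Leindler inequality to $g\exp(t\theta)\1_A$ and $g\exp(-t\theta)\1_{-A}$, which have the same integral. Writing $\bar\theta=\mu(A)^{-1}\int_A\theta\dd\mu$ and using Jensen's inequality, we get
\[
p\ge\mu(A)\exp\big(t\bar\theta-t^2/(8c)\big).
\]
The choice $t=4c\bar\theta$ gives $2c\bar\theta^2\le\log(p/\mu(A))$, and (A2) follows.

In case (b), write $|\cdot|$ for volume. The Brunn--Minkowski inequality gives $D=D(A)\ge0$. Figalli, Maggi and Pratelli \cite{fmp} proved that convex bodies $A,A'$ of equal volume satisfy
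\[
\min_z|A\triangle(z+A')|\le C_d|A|\,\big(|(A+A')/2|/|A|-1\big)^{1/2}.
\]
With $A'=-A$, we obtain a point $z$ such that $|(A-z)\triangle(z-A)|\le C\sqrt D$. The set $(A-z)\cap(z-A)$ lies in $A_0$, so $|A\triangle(z+A_0)|\le C\sqrt D$. In particular, $|(z+A_0)\setminus E|\le C\sqrt D$.

The part of $\partial E$ in the interior of $B$ is nonempty, symmetric and relatively open. By strict convexity, its normals span $\R^d$. Hence $|(z+A_0)\setminus E|\ge c\|z\|$ for small $z$. By the Brunn--Minkowski inequality and symmetry, this volume is nondecreasing along rays from the origin. Since $z$ is bounded, it follows that $\|z\|\le C\sqrt D$. Thus $|A\triangle A_0|\le C\sqrt D$, which implies (A2).

For Corollary~\ref{cor}, note that $\varphi=3/(4\pi a)$ on $E$. For $a<\varrho<1$, the set $\varrho S\cap E$ is the zone $|x_3|\le z_0$, where $z_0=a\{(1-\varrho^2)/(1-a^2)\}^{1/2}$. Its area is $4\pi\varrho z_0$. Hence $q=3\varrho z_0/a$ and $J/q=\{4\pi a/(3\varrho)\}^{1/2}$. Integrating $q$ from $\varrho$ to $1$ gives the stated formula for $1-p$.\qed

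\section{Remarks and open problems}\label{secremarks}

\subsection{The constant $\gamma_d$}

The bound \eqref{positive} gives $\gamma_3\ge1/\sqrt8$. We do not know a closed form for any $\gamma_d$. For $d\ge4$, Theorem~\ref{main} determines $b_n$ only to first order. An explicit centring for the normal limit would require an expansion of $b_n$ with error $o(n^{-1/2})$.

In the plane, the gain $Y$ is too small to affect the limit law, and we have not determined it. The local problem resembles the optimization of a curve in a Brownian potential, for which Otto, Palmieri and Wagner \cite{opw} obtained sharp asymptotics with a logarithmic factor.

\subsection{Cases not covered}

If $\mu$ is uniform and $\varrho B$ lies in the interior of $E$, the optimal ball can slide, and (A2) fails. This is why Corollary~\ref{cor} requires $p>a^2$. Without central symmetry, the most probable set of given diameter need not be a ball. It would be of interest to know whether $\gamma_d$ still governs the bias in that case.

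Finally, we have kept $p$ fixed. For the rotational ellipsoid, discarding no points leads to the Weibull law of \cite{he}, at rate $n^{4/7}$. Discarding a fixed fraction smaller than $1-a^2$ leads to the shifted normal law of Corollary~\ref{cor}, at rate $n^{1/2}$. The transition between the two, when the number of discarded points tends to infinity but is $o(n)$, is not treated here.

\begin{thebibliography}{99}\small
\bibitem{aiks} A. Aggarwal, H. Imai, N. Katoh and S. Suri, Finding $k$ points with minimum diameter and related problems, \emph{J. Algorithms} 12 (1991), 38--56.
\bibitem{bs} M. Sh. Birman and M. Z. Solomjak, Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$, \emph{Mat. Sb.} 73 (1967), 331--355.
\bibitem{bo} E. Bolthausen, Weak convergence of an empirical process indexed by the closed convex subsets of $I^2$, \emph{Z. Wahrsch. Verw. Gebiete} 43 (1978), 173--181.
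\bibitem{br} E. M. Bronshtein, $\varepsilon$-entropy of convex sets and functions, \emph{Siberian Math. J.} 17 (1976), 393--398.
\bibitem{ccj} B. N. Clark, C. J. Colbourn and D. S. Johnson, Unit disk graphs, \emph{Discrete Math.} 86 (1990), 165--177.
\bibitem{du} R. M. Dudley, \emph{Uniform Central Limit Theorems}, 2nd ed., Cambridge University Press, 2014.
\bibitem{em} J. H. J. Einmahl and D. M. Mason, Generalized quantile processes, \emph{Ann. Statist.} 20 (1992), 1062--1078.
\bibitem{egr} E. M. El Mhamdi, R. Guerraoui and S. Rouault, The hidden vulnerability of distributed learning in Byzantium, \emph{Proc. ICML}, 2018.
\bibitem{fmp} A. Figalli, F. Maggi and A. Pratelli, A refined Brunn--Minkowski inequality for convex sets, \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 26 (2009), 2511--2519.
\bibitem{gr} R. Gr\"ubel, The length of the shorth, \emph{Ann. Statist.} 16 (1988), 619--628.
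\bibitem{he} N. Henze, A 4/7-limit law for the largest interpoint distance in a rotational ellipsoid, arXiv:2605.24627.
\bibitem{hj} N. Henze and S. R. Jammalamadaka, The limit law of the largest interpoint distance in a $d$-dimensional ellipsoid, arXiv:2606.29036.
\bibitem{hpps} A. E. Holroyd, R. Pemantle, Y. Peres and O. Schramm, Poisson matching, \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 45 (2009), 266--287.
\bibitem{hs} M. Huesmann and K.-T. Sturm, Optimal transport from Lebesgue to Poisson, \emph{Ann. Probab.} 41 (2013), 2426--2478.
\bibitem{ls} T. Leighton and P. Shor, Tight bounds for minimax grid matching with applications to the average case analysis of algorithms, \emph{Combinatorica} 9 (1989), 161--187.
\bibitem{mr} P. C. Matthews and A. L. Rukhin, Asymptotic distribution of the normal sample range, \emph{Ann. Appl. Probab.} 3 (1993), 454--466.
\bibitem{ma} B. Maurey, Some deviation inequalities, \emph{Geom. Funct. Anal.} 1 (1991), 188--197.
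\bibitem{mm} M. Mayer and I. Molchanov, Limit theorems for the diameter of a random sample in the unit ball, \emph{Extremes} 10 (2007), 129--150.
\bibitem{mcm} C. McDiarmid and T. M\"uller, On the chromatic number of random geometric graphs, \emph{Combinatorica} 31 (2011), 423--488.
\bibitem{opw} F. Otto, M. Palmieri and C. Wagner, On minimizing curves in a Brownian potential, arXiv:2503.12471.
\bibitem{pe} M. Penrose, \emph{Random Geometric Graphs}, Oxford University Press, 2003.
\bibitem{rr} R. Ranga Rao, Relations between weak and uniform convergence of measures with applications, \emph{Ann. Math. Statist.} 33 (1962), 659--680.
\bibitem{sc} M. Schrempp, Limit laws for the diameter of a set of random points from a distribution supported by a smoothly bounded set, arXiv:1709.03706.
\end{thebibliography}

\end{document}
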